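\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}

\title[Restrictions of random representations]{The Baik--Rains distribution and restrictions of random representations of unitary groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In 2018, He found the joint law of the two partitions obtained by restricting a Plancherel-type random representation of $\U(m+n)$ to $\U(m)\times\U(n)$, and showed that they become independent when the Poisson parameter is fixed. This law is a discrete Cauchy two-matrix model, and its correlation kernel is computed exactly. For the Poissonized Plancherel measure at the Gross--Witten transition, with $m-n=O((m+n)^{2/3})$, the smallest parts of the two partitions converge jointly to a determinantal process in which they are dependent. The probability that both last parts vanish tends to the ratio of the Baik--Rains and Tracy--Widom distribution functions. In contrast, for any deterministic highest weight with $r\geq2$ vanishing parts, the covariance of these two events is at most $(r-1)^{-1/2}$ in absolute value. This follows from an exact duality with a restriction problem of bounded rank.
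\end{abstract}
\maketitle

\section{Introduction}
A power series identity conjectured by Lehner, Wettig, Guhr and Wei \cite{LWGW} was proved by He \cite{He}, who also gave it a probabilistic meaning. If a representation of $\U(m+n)$ is drawn from a Plancherel-type measure and restricted to $\U(m)\times\U(n)$, then the joint law of the two highest weights has a product form, although it is defined by a sum of Littlewood--Richardson coefficients. It was deduced in \cite{He} that the two weights become independent when the Poisson parameter is fixed. The underlying Bessel-type integral has a phase transition when the parameter is of order $(m+n)^2$, found by Gross and Witten \cite{GW}. It is shown here that independence fails at this transition, and that the failure is described by the Baik--Rains distribution of stationary KPZ growth \cite{BR,FS}.

Write $\ell(\lambda)$ for the length of a partition, $h(\lambda)$ for its hook product and $\Delta$ for the Vandermonde determinant. Let $m,n\geq1$ and $N=m+n$. To \emph{restrict} a partition $\lambda$ with $\ell(\lambda)\leq N$ is to pick $(\mu,\nu)$ with probability
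\[
c^\lambda_{\mu\nu}\,s_\mu(1^m)s_\nu(1^n)/s_\lambda(1^N).
\]
The result is recorded by the sets $\mathbf{k}=\{\mu_i+m-i\}_{i\leq m}$ and $\mathbf{l}=\{\nu_j+n-j\}_{j\leq n}$, placed on two copies of $\mathbf{Z}_{\geq0}$ labelled $+$ and $-$. For $t>0$ and an integer $s\geq0$, consider the measure
\begin{equation}\label{eq:P}
\PP(\lambda)\propto\frac{t^{2|\lambda|}}{h(\lambda)h(\lambda+(s^N))},\qquad \ell(\lambda)\leq N.
\end{equation}
For $s=0$ this is the Poissonized Plancherel measure conditioned on $\ell(\lambda)\leq N$. Its normalizing constant is $\int_{\U(N)}e^{t\tr(U+U^{-1})}dU$, and the transition is at $N=2t$.

Let $A(\xi,\eta)=\int_0^\infty\Ai(\xi+z)\Ai(\eta+z)dz$ be the Airy kernel and let $A_\sigma$ be the corresponding operator on $L^2(\sigma,\infty)$. Put $R(\sigma,\cdot)=(1-A_\sigma)^{-1}A(\sigma,\cdot)$. For $u$ of at most exponential growth, let
\[
\cR u(\sigma)=u(\sigma)+\int_\sigma^\infty R(\sigma,\eta)u(\eta)d\eta.
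\]
For $x\in\mathbf{Z}_{\geq0}$ define
\begin{align*}
u^w_x(\xi)&=\frac{(-\partial_w)^x}{x!}\left(e^{w^3/3-w\xi}-\int_0^\infty e^{wz}\Ai(\xi+z)dz\right),\\
v^w_x(\xi)&=(w-\partial_\xi)^x\Ai(\xi),
\end{align*}
and let $\phi^w_x=\cR u^w_x$ and $\psi^w_x=\cR v^w_x$. In particular, $q=\psi^w_0$ is the Hastings--McLeod solution of Painlev\'e II \cite{TW}.

The main result is the following limit theorem.

\begin{theorem}\label{thm:limit}
Let $\sigma,w\in\mathbf{R}$, and let $t\to\infty$ with
\[
N=2t+\sigma t^{1/3}+o(t^{1/3}),\qquad m-n=2wt^{2/3}+o(t^{2/3}).
\]
Draw $\lambda$ from \eqref{eq:P} with $s=0$ and restrict it. Then $(\mathbf{k},\mathbf{l})$ converges in finite-dimensional distributions, without rescaling, to the determinantal process with kernel
\begin{align*}
\mathbf{K}_{++}(x,y)&=\delta_{xy}-\int_\sigma^\infty\phi^w_x\psi^w_y,&
\mathbf{K}_{+-}(x,y)&=\int_{-\infty}^\sigma\phi^w_x\phi^{-w}_y,\\
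\mathbf{K}_{-+}(x,y)&=-\int_\sigma^\infty\psi^{-w}_x\psi^w_y,&
\mathbf{K}_{--}(x,y)&=\delta_{xy}-\int_\sigma^\infty\psi^{-w}_x\phi^{-w}_y.
\end{align*}
The improper integral defining $\mathbf{K}_{+-}$ converges.
\end{theorem}

This process contains several well-known distributions. Let $F_0(\sigma)=\det(1-A_\sigma)$ be the GUE Tracy--Widom distribution. The distribution of Baik, Ben Arous and P\'ech\'e \cite{BBP} for a Wishart matrix with $k$ equal critical spikes is
\[
F_k(\sigma;w)=F_0(\sigma)\det\left(\delta_{xy}-\int_\sigma^\infty v^w_y\,(1-A_\sigma)^{-1}u^w_x\right)_{0\leq x,y<k}.
\]
With $a(\sigma,w)=F_1(\sigma;w)/F_0(\sigma)$, the Baik--Rains distribution is
\[
F_{\mathrm{BR}}(\sigma;w)=\frac{\partial}{\partial\sigma}\left(F_0(\sigma)\int_{-\infty}^\sigma a(\xi,w)a(\xi,-w)d\xi\right).
\]
It is denoted by $H(\sigma;w/2,-w/2)$ in \cite{BR}; see \cite{FS} for this form and \cite{Baik} for the identification of $a$.

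\begin{theorem}\label{thm:BR}
Under the assumptions of Theorem \ref{thm:limit}, for fixed $k\geq1$,
\[
\PP(\ell(\mu)\leq m-k)\to\frac{F_k(\sigma;w)}{F_0(\sigma)},\qquad
\PP(\mu_m=\nu_n=0)\to\frac{F_{\mathrm{BR}}(\sigma;w)}{F_0(\sigma)}.
\]
The covariance of the events $\mu_m=0$ and $\nu_n=0$ has a strictly positive limit.
\end{theorem}

The denominator $F_0(\sigma)$ is the limiting Plancherel probability of the conditioning event $\ell(\lambda)\leq N$ \cite{BDJ}. The dependence could come from the fluctuations of $\lambda$ or from the Littlewood--Richardson coefficients. The next result separates the two. It assumes no limit shape for $\lambda$ and no relation between $m$ and $n$.

\begin{theorem}\label{thm:fixed}
Restrict a deterministic partition $\lambda$ with $r=N-\ell(\lambda)\geq2$.
\begin{enumerate}
\item The covariance of the events $\mu_m=0$ and $\nu_n=0$ is at most $(r-1)^{-1/2}$ in absolute value.
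\item Along any sequence of triples $(\lambda,m,n)$ with $r\to\infty$, the covariance of the events $\ell(\mu)\leq m-k$ and $\ell(\nu)\leq n-l$ tends to $0$ for fixed $k,l$.
\item If $r\to\infty$, and $\PP(\mu_m=0)$ and $\PP(\nu_n=0)$ are bounded away from $0$, then $\mathbf{k}\cap[0,L)$ and $\mathbf{l}\cap[0,L)$ are asymptotically independent for fixed $L$.
\end{enumerate}
\end{theorem}

Since $F_0$ is continuous, $r\to\infty$ in probability in Theorem \ref{thm:limit}. Thus the limiting covariance in Theorem \ref{thm:BR} is due entirely to the fluctuations of $\lambda$.

The proof of Theorem \ref{thm:limit} starts from the observation that the law found in \cite{He} is a discrete version of the Cauchy two-matrix model of Bertola, Gekhtman and Szmigielski \cite{BGS1}. Its biorthogonal polynomials turn out to be iterated differences of a single family of orthogonal polynomials. This gives the exact kernel for all $m,n,s,t$ (Proposition \ref{prop:kernel}). For Laguerre weights, the continuous model has the Meijer $G$-field as its limit at the origin \cite{BGS2}. The limit in Theorem \ref{thm:limit} stays discrete and appears to be new.

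The law of $\mu$ alone is that of a row in a random lozenge tiling, and is well understood \cite{Petrov,GP}. The pair $(\mu,\nu)$ cannot be read from the rows of one tiling. Theorem \ref{thm:fixed} rests on an exact duality (Proposition \ref{prop:duality}): when $r\geq2L$, the joint law on the first $L$ sites is given by a restriction from $\U(2L)$ to $\U(L)\times\U(L)$.

\section{The Cauchy Two-Matrix Model}
This section computes the correlation kernel for finite $m,n$ and any integer $s\geq0$. Let
\[
W(x)=\frac{t^{2x}}{x!(x+s)!},\qquad C(x,y)=\frac{W(x)W(y)}{x+y+s+1}.
\]
The following result is stated in \cite{He} for $t=1$. The general case follows because $|\lambda|=|\mu|+|\nu|$.

\begin{proposition}[{\cite[Corollary 1]{He}}]\label{prop:He}
If $\lambda$ has the law \eqref{eq:P}, then the law of $(\mathbf{k},\mathbf{l})$ is proportional to
\[
\frac{\Delta(\mathbf{k})^2\Delta(\mathbf{l})^2}{\prod_{i,j}(k_i+l_j+s+1)}\prod_iW(k_i)\prod_jW(l_j).
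\]
\end{proposition}

\begin{proposition}[Eynard--Mehta \cite{EM,BoR}]\label{prop:EM}
Let $P_i$ and $Q_i$ be two families of $n$ functions on countable sets $X_+$ and $X_-$. Suppose that $\sum_{x,y}P_i(x)G(x,y)Q_j(y)=\delta_{ij}$, and put $f_i(x)=\sum_yG(x,y)Q_i(y)$ and $g_i(y)=\sum_xP_i(x)G(x,y)$, all sums converging absolutely. Then the measure
\[
\det(P_i(k_j))\det(G(k_i,l_j))\det(Q_i(l_j))
\]
on pairs of $n$-element subsets is determinantal, with
\begin{align*}
K_{++}(x,y)&=\sum_iP_i(x)f_i(y),&K_{+-}(x,y)&=\sum_iP_i(x)Q_i(y),\\
K_{-+}(x,y)&=\sum_ig_i(x)f_i(y)-G(y,x),&K_{--}(x,y)&=\sum_ig_i(x)Q_i(y).
\end{align*}
\end{proposition}

Write $\langle f,g\rangle=\sum_{x\geq0}f(x)g(x)$. Let $Df(x)=f(x)-f(x+1)$ and $Tg(x)=g(x)-g(x-1)$, with $g(-1)=0$. The operator $T$ multiplies generating functions by $1-z$, so it is invertible. For polynomials $f$ and exponentially decreasing $g$,
\begin{equation}\label{eq:parts}
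\begin{gathered}
\langle Df,g\rangle=\langle f,Tg\rangle,\\
T(Wf)(x)=W(x)\left(f(x)-t^{-2}x(x+s)f(x-1)\right).
\end{gathered}
\end{equation}
If such a $g$ is orthogonal to all polynomials then $g=0$, because its generating function vanishes to infinite order at $z=1$.

Let $p_M$ be the orthonormal polynomials for $W$, with leading coefficient $\kappa_M(-t)^{-M}$ and $\kappa_M>0$. These are generalized Charlier polynomials \cite{VF}, and by the last remark they are complete. Define
\[
\Phi^j_M=D^jp_M,\qquad\Psi^j_M=T^{-j}(Wp_M),
\]
and let $b_M=t\kappa_M/((M+1)\kappa_{M+1})$ and $c_M=1/(t\kappa_M\kappa_{M+1})$.

\begin{lemma}\label{lem:biorth}
Let $0\leq j\leq M$.
\begin{enumerate}
\item $\Psi^j_M(x)=O(3^{-j}4^{-x})$ and $\kappa_M^{-1}=O(1)$, with constants depending only on $t$.
\item $\Psi^j_M$ is orthogonal to polynomials of degree less than $M-j$, and $\langle\Phi^j_{M'},\Psi^j_M\rangle=\delta_{MM'}$.
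\item $\langle\Phi^{j+i}_{M+2i},\Psi^{j+1}_{M+1}\rangle=\delta_{i0}b_M$ for $i\geq-\min(j,M-j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The generating function of $Wp_M$ is entire and vanishes to order $M$ at $1$. By Cauchy--Schwarz it is bounded by $(\sum_x16^xW(x))^{1/2}$ on $|z|=4$. Dividing by $(1-z)^j$ and applying Cauchy's estimate bounds $\Psi^j_M$. Monic orthogonal polynomials minimize the norm, so comparison with $x(x-1)\dotsm(x-M+1)$ gives $\kappa_M^{-2}\leq\sum_it^{2i}/i!^2$.

Part (2) follows from $\langle D^jf,\Psi^j_M\rangle=\langle f,Wp_M\rangle$, and it gives part (3) for $i<0$. For $i>0$ the pairing is $\langle p_{M+2i},T^{i-1}(Wp_{M+1})\rangle$. This vanishes because, by \eqref{eq:parts}, the second entry is $W$ times a polynomial of degree $M+2i-1$. For $i=0$ the pairing is $\langle f,Wp_{M+1}\rangle$ with $Df=p_M$, and comparing leading coefficients gives $b_M$.
\end{proof}

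The next lemma identifies the Cauchy biorthogonal polynomials.

\begin{lemma}\label{lem:cauchy}
Let $j,d\geq0$ and $M=2j+d$. Then
\[
\sum_yC(x,y)\Phi^j_M(y)=c_M\Psi^{j+d+1}_{M+1}(x).
\]
\end{lemma}
\begin{proof}
The case $m=n=1$ of the identity of \cite{He} reads
\[
(T_x-T_y)C=C(x,y-1)-C(x-1,y)=t^{-2}(y-x)W(x)W(y).
\]
Applying $\sum_iT_x^iT_y^{e-1-i}$ and \eqref{eq:parts} gives $(T_x^e-T_y^e)C=W(x)W(y)E_e(x,y)$. Here $E_0=0$, and for $e\geq1$, $E_e$ is a polynomial whose terms of top degree are
\[
(-1)^{e-1}t^{-2e}\sum_{i=0}^{2e-1}(-x)^iy^{2e-1-i}.
\]
Also by \eqref{eq:parts},
\begin{equation}\label{eq:moments}
\langle\Phi^j_M,y^iW\rangle=0\quad(i<d),\qquad\langle\Phi^j_M,y^dW\rangle=(-t^{-2})^j(-t)^M/\kappa_M.
\end{equation}

Let $g$ be the left side of the lemma and take $e=j+d+1$. Since $D^e\Phi^j_M=0$,
\[
T^eg=Wp,\qquad p(x)=\sum_yW(y)E_e(x,y)\Phi^j_M(y).
\]
By \eqref{eq:moments}, $p$ has degree $M+1$ and leading coefficient $(-1)^{M+1}t^{-M-2}/\kappa_M$, which is that of $c_Mp_{M+1}$. If $\deg f\leq M$, then $f_1=D^ef$ satisfies $D^jf_1=0$, and
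\[
\langle f,Wp\rangle=\langle f_1,g\rangle=\sum_{x,y}f_1(x)\left(T_x^jC-W(x)W(y)E_j\right)p_M(y).
\]
This vanishes because $\deg E_j<M$. Thus $p=c_Mp_{M+1}$.
\end{proof}

\begin{proposition}\label{prop:kernel}
If $\lambda$ has the law \eqref{eq:P}, then $(\mathbf{k},\mathbf{l})$ is determinantal, with
\begin{align*}
K_{++}(x,y)&=\delta_{xy}-\sum_{M\geq N}\Phi^n_M(x)\Psi^n_M(y),\\
K_{--}(x,y)&=\delta_{xy}-\sum_{M\geq N}\Psi^m_M(x)\Phi^m_M(y),\\
K_{+-}(x,y)&=\sum_{i=1}^{\min(m,n)}(N-2i+1)\kappa_{N-2i+1}^2\Phi^{n-i}_{N-2i}(x)\Phi^{m-i}_{N-2i}(y),\\
K_{-+}(x,y)&=-\sum_{i\geq1}\frac{N+2i-1}{t^2\kappa_{N+2i-2}^2}\Psi^{m+i}_{N+2i-1}(x)\Psi^{n+i}_{N+2i-1}(y).
\end{align*}
\end{proposition}
\begin{proof}
Exchanging the two blocks transposes this kernel, so assume $d=n-m\geq0$. For $j\geq0$ and $M=2j+d$, put
\[
P_j=\frac{\Phi^{j+d}_M}{b_Mc_M},\qquad f_j=c_M\Psi^{j+d+1}_{M+1},\qquad Q_j=\Phi^j_M,\qquad g_j=\frac{\Psi^{j+1}_{M+1}}{b_M}.
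\]
For $-d\leq j<0$, put $Q_j=p_{j+d}$ and $g_j=Wp_{j+d}$. Then $\deg P_j=j$ and $\deg Q_j=j+d$. Lemma \ref{lem:biorth} and \eqref{eq:moments} give $\langle P_i,f_j\rangle=\delta_{ij}$ and $\langle Q_i,g_j\rangle=\delta_{ij}$.

Let $G(x,y)=\sum_{j\geq0}f_j(x)g_j(y)$, which is $O(4^{-x-y})$ by Lemma \ref{lem:biorth}. By Lemma \ref{lem:cauchy}, $(C-G)(x,\cdot)$ is orthogonal to $Q_j$ for all $j\geq0$. It is therefore a linear combination of the $g_j$ with $j<0$.

Adjoin points $*_j$, $-d\leq j<0$, to the $+$ copy of $\mathbf{Z}_{\geq0}$. For these $j$ let $P_j$ be the indicator of $*_j$ and let $G(*_j,y)=g_j(y)$. Extend the other $P_j$ by zero. By \cite[Lemma 2]{BF}, $\Delta(\mathbf{k})\Delta(\mathbf{l})/\prod(k_i+l_j+s+1)$ is, up to a fixed sign, the determinant with $m$ rows $1/(k_i+l_j+s+1)$ and $d$ rows $1,l_j,\dotsc,l_j^{d-1}$. After the weights are inserted, row operations replace $C$ by $G$. So the law in Proposition \ref{prop:He} is the measure in Proposition \ref{prop:EM}, with indices $-d\leq j<m$ and with all the points $*_j$ present.

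On the integer points, $K_{+-}=\sum_{0\leq j<m}P_j\otimes Q_j$ and $K_{-+}=-\sum_{j\geq m}g_j\otimes f_j$, as claimed. For the diagonal blocks, let $V_e$ be the space of exponentially decreasing $g$ such that $T^eg/W$ is a polynomial of degree less than $N$. By \eqref{eq:parts}, it has the basis $\Psi^e_M$, $e\leq M<N$, and for $j<m$ the functions $f_j$ and $g_j$ lie in $V_n$ and $V_m$ respectively. Thus $K_{++}=\sum_{0\leq j<m}P_j\otimes f_j$ is a sum over dual bases of $V_n$ and the polynomials of degree less than $m$. Changing to the dual bases of Lemma \ref{lem:biorth}(2) gives
\begin{equation}\label{eq:K++}
K_{++}=\sum_{M<N}\Phi^n_M\otimes\Psi^n_M.
\end{equation}
Applying $D_x^nT_y^{-n}$ to $\sum_Mp_M(x)W(y)p_M(y)=\delta_{xy}$ shows that the sum over all $M$ is $\delta_{xy}$. The same argument gives $K_{--}$.
\end{proof}

\section{Bessel Function Asymptotics}
In this section $s=0$, and the limits of $\Phi^j_M$ and $\Psi^j_M$ are computed. Write $J_a=J_a(2t)$ for the Bessel function. Let $B(a,b)=\sum_{i\geq1}J_{a+i}J_{b+i}$ be the discrete Bessel kernel \cite{BOO}, and let $B_M$ be its restriction to $\ell^2(\{a>M\})$. When $1-B_M$ is invertible, put $\rho_M=(1-B_M)^{-1}B(M,\cd)$ and
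\[
\cB u(M)=u(M)+\sum_{a>M}\rho_M(a)u(a).
\]
The following formula is closely related to the Borodin--Okounkov identity \cite{BO}.

\begin{lemma}\label{lem:resolvent}
If $1-B_M$ is invertible, then $\kappa_M^2=1-\cB B(M,\cdot)(M)$ and
\[
\kappa_M\frac{(-t)^i}{i!}p_M(i)=\cB J_{\cdot-i}(M).
\]
\end{lemma}
\begin{proof}
The map $p\mapsto\widehat p=\sum_ip(i)(-tz)^i/i!$ is an isometry from $\ell^2(W)$ to the Hardy space $H^2$ of the circle. It takes the polynomials of degree at most $M$ onto $\mathcal{E}_M=e^{-tz}\mathbf{C}[z]_{\leq M}$. The functions $e_a=z^ae^{t(1/z-z)}=\sum_iJ_{a-i}z^i$ are orthonormal, and $\mathcal{E}_M$ consists of the elements of $H^2$ orthogonal to $e_a$ for all $a>M$. Moreover, $\langle\widehat p_M,e_M\rangle=\kappa_M$.

Let $g$ be the projection of $e_M+\sum_{a>M}\rho_M(a)e_a$ to $H^2$. The projection of $e_a$ has inner product $\delta_{ab}-B(a,b)$ with $e_b$, so the definition of $\rho_M$ gives $g\in\mathcal{E}_M$. Since $\langle f,g\rangle=\langle f,e_M\rangle$ for $f\in\mathcal{E}_M$, it follows that $g=\kappa_M\widehat p_M$. Pairing with $e_M$ and with $z^i$ gives the two formulas.
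\end{proof}

Let $\xi_a=(a-2t)t^{-1/3}$ and $\epsilon_x=(-t^{2/3})^x/x!$.

\begin{lemma}\label{lem:asymptotics}
Fix $x\in\mathbf{Z}_{\geq0}$, $\xi_*\in\mathbf{R}$ and $w_0>0$. As $t\to\infty$, uniformly for $\xi_M\geq\xi_*$:
\begin{enumerate}
\item $\kappa_M\to1$;
\item $\epsilon_x\Phi^j_M(x)=O(e^{\beta\xi_M})$ for some $\beta$, if $|j-t|\leq w_0t^{2/3}$;
\item $t^{1/3}\epsilon_x^{-1}\Psi^j_M(x)=O(e^{-c\xi_M})$ for each $c>0$, if $|j-t|\leq w_0t^{2/3}+|M-2t|$.
\end{enumerate}
If $\xi_M\to\xi$ and $(t-j)t^{-2/3}\to w$, then the quantities in (2) and (3) converge to $\phi^w_x(\xi)$ and $\psi^w_x(\xi)$ respectively.
\end{lemma}
\begin{proof}
Say that $u_t\to u$ \emph{with exponent} $\beta$ if $u_t(a)=O(e^{\beta\xi_a})$ for $\xi_a\geq\xi_*$, and $u_t(a)\to u(\xi)$ whenever $\xi_a\to\xi$. Let $\nabla J_a=J_a-J_{a-1}$. Substituting $z=e^{\zeta t^{-1/3}}$ in Cauchy's integral gives, for any $c>0$,
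\[
t^{1/3}\nabla^kJ_a=\frac{1}{2\pi i}\int_{c-i\pi t^{1/3}}^{c+i\pi t^{1/3}}(1-z)^k\exp\left(2t\sinh(\zeta t^{-1/3})-2t^{2/3}\zeta-\xi_a\zeta\right)d\zeta.
\]
The real part of the exponent is at most $O(1)-4c(\operatorname{Im}\zeta)^2/\pi^2-c\xi_a$. By dominated convergence,
\begin{equation}\label{eq:bessel}
t^{(k+1)/3}\nabla^kJ\to\Ai^{(k)}\quad\text{with exponent }-c.
\end{equation}

It follows that $t^{1/3}B(a,b)$ converges to the Airy kernel and is $O(e^{-c(\xi_a+\xi_b)})$. Identifying sequences with step functions, $B_M\to A_\xi$ in Hilbert--Schmidt norm when $\xi_M\to\xi$. Since $\|A_{\xi_*}\|<1$ and $\|B_M\|$ decreases with $M$, the resolvents are uniformly bounded. The equation $\rho_M=B(M,\cdot)+B_M\rho_M$ now shows that $t^{1/3}\rho_M(a)$ converges to $R$ and is $O(e^{-c\xi_a})$ for every $c$. Hence if $u_t\to u$ with some exponent, then $\cB u_t\to\cR u$ with the same exponent. Part (1) follows from these bounds and Lemma \ref{lem:resolvent}.

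Since $J_{a-i}=(1-\nabla)^iJ_a$, Lemma \ref{lem:resolvent} gives
\[
\kappa_M\Psi^j_M(x)=\sum_{k=0}^x\frac{t^k}{k!}\,\cB\nabla^kJ(M)\;[z^{x-k}]\,(1-z)^{-j}e^{-tz}.
\]
With $z=\zeta t^{-2/3}$, the series $(1-z)^{-j}e^{-tz}$ tends to $e^{-w\zeta}$ coefficientwise. In the range of (3), each of its coefficients is bounded by a polynomial in $|\xi_M|$. Together with \eqref{eq:bessel}, this proves the claims about $\Psi$.

Similarly, $\kappa_M\Phi^j_M(0)=\cB U_j(M)$, where
\begin{equation}\label{eq:U}
U_j(a)=\sum_{i=0}^j\frac{j!\,t^{-i}}{(j-i)!}J_{a-i}=\frac{\Gamma(j+1)t^{a-2j}}{\Gamma(a-j+1)}-\sum_{i\geq1}\frac{t^iJ_{a+i}}{(j+1)\dotsm(j+i)}.
\end{equation}
The second equality comes from the coefficient of $z^j$ in $e^{tz}e_a=z^ae^{t/z}$. Put $j=t-wt^{2/3}$ in the last expression, with $w$ in a bounded complex disc. For $y=O(t^{2/3})$, Stirling's formula gives
\[
\log\frac{\Gamma(t+y+1)}{\Gamma(t+1)t^{y}}=\frac{y^2}{2t}-\frac{y^3}{6t^2}+O(t^{-1/3}),
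\]
so the first term tends to $e^{w^3/3-w\xi}$ when $\xi_a\to\xi$. Increasing $a$ by one multiplies its modulus by at most $1+O(t^{-1/3})$. The same holds for the coefficient of $J_{a+i}$ when $i$ increases by one, and this coefficient tends to $e^{wz}$ when $it^{-1/3}\to z$. Thus $U_j\to u^w_0$ with some exponent $\beta$, and the bound is uniform in $w$.

Consequently $\cB U_j(M)$ is analytic in $w$, is $O(e^{\beta\xi_M})$ and tends to $\phi^w_0(\xi)$. By Cauchy's formula, the bound and the convergence pass to all derivatives in $w$. Finally,
\[
\Phi^j_M(x)=\sum_k(-1)^k\binom{x}{k}\Phi^{j+k}_M(0)
\]
is the backward difference of order $x$ in $w$, with step $t^{-2/3}$. This proves the claims about $\Phi$.
\end{proof}

\section{Proof of Theorems \ref{thm:limit} and \ref{thm:BR}}
The sum defining $K_{+-}$ extends far beyond the range of Lemma \ref{lem:asymptotics}. Its tail is controlled by combining the trivial bound on a covariance with the growth of $\mathbf{K}_{-+}$.

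The following facts from \cite{TW,HM} are used. The function $q$ satisfies $q''=(\sigma+2q^2)q$, and $q\sim\sqrt{-\sigma/2}$ as $\sigma\to-\infty$. Moreover,
\begin{equation}\label{eq:TW}
R(\sigma,\sigma)=\frac{F_0'(\sigma)}{F_0(\sigma)}=\int_\sigma^\infty q^2,\qquad\frac{d}{d\sigma}\int_\sigma^\infty v\,(1-A_\sigma)^{-1}u=-\cR u(\sigma)\cR v(\sigma).
\end{equation}

\begin{lemma}\label{lem:growth}
For fixed $x,y,w$, $|\mathbf{K}_{-+}(x,y)|\to\infty$ as $\sigma\to-\infty$.
\end{lemma}
\begin{proof}
The first step is the usual Gelfand--Levitan computation. Let $V=\sigma+2q(\sigma)^2$. Integration by parts and \eqref{eq:TW} give
\[
(\partial_\sigma^2-V)\cR u-\cR(u''-\xi u)=\int_\sigma^\infty E(\sigma,\xi)u(\xi)d\xi,
\]
where $E=(\partial_\sigma^2-V-\partial_\xi^2+\xi)R(\sigma,\xi)$. Take $u=A(\cdot,\eta)$. Then $\cR u=R(\sigma,\eta)$ and $(\partial_\xi^2-\xi)A=(\partial_\eta^2-\eta)A$, so the left side is $E(\sigma,\eta)$. Thus $(1-A_\sigma)E=0$ and $E=0$.

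Since $(\partial_\xi^2-\xi)v^w_x=-xv^w_{x-1}$, it follows that $r_x=\psi^w_x/q$ satisfies
\[
(q^2r_x')'=-xq^2r_{x-1},\qquad r_0=1.
\]
If $(-1)^{x-1}r_{x-1}\geq1$ near $-\infty$, then integrating twice and using $q^2\sim-\sigma/2$ shows that $(-1)^xr_x\to+\infty$. By induction, $(-1)^{x+y}\psi^{-w}_x\psi^w_y\geq q^2$ near $-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Conjugate the kernel of Proposition \ref{prop:kernel} by the function equal to $\epsilon_x$ on the $+$ copy and $t^{4/3}\epsilon_x^{-1}$ on the $-$ copy, and call the result $\widetilde K$. This does not change the correlation functions. By Lemma \ref{lem:asymptotics}, the sums in $\widetilde K_{++}$, $\widetilde K_{--}$ and $\widetilde K_{-+}$ are Riemann sums with an integrable majorant. The mesh is $t^{-1/3}$ in the first two and $2t^{-1/3}$ in the third. These three blocks therefore have the stated limits.

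Fix $\sigma'<\sigma$. Let $\widetilde K'$ be the kernel obtained by decreasing both $m$ and $n$ by $\lfloor(\sigma-\sigma')t^{1/3}/2\rfloor$, which replaces $(\sigma,w)$ by $(\sigma',w)$. Then $\widetilde K'_{+-}$ is a tail of the sum defining $\widetilde K_{+-}$, and Lemma \ref{lem:asymptotics} gives
\[
\widetilde K_{+-}(x,y)-\widetilde K'_{+-}(x,y)\to\int_{\sigma'}^\sigma\phi^w_x\phi^{-w}_y.
\]
In the smaller model, $-\widetilde K'_{+-}(x,y)\widetilde K'_{-+}(y,x)$ is the covariance of the events $x\in\mathbf{k}$ and $y\in\mathbf{l}$. Its absolute value is at most $1$, so
\[
\limsup_{t\to\infty}\left|\widetilde K_{+-}(x,y)-\int_{\sigma'}^\sigma\phi^w_x\phi^{-w}_y\right|\leq\left|\int_{\sigma'}^\infty\psi^{-w}_y\psi^w_x\right|^{-1}.
\]
By Lemma \ref{lem:growth}, the right side tends to $0$ as $\sigma'\to-\infty$. Hence the improper integral converges and is the limit of $\widetilde K_{+-}(x,y)$. On a countable set, convergence of the correlation functions implies convergence of the finite-dimensional distributions.
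\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BR}]
The event $\ell(\mu)\leq m-k$ says that $\mathbf{k}$ contains $0,\dotsc,k-1$. Its probability tends to $\det(\mathbf{K}_{++}(x,y))_{x,y<k}$, which is $F_k/F_0$ by \eqref{eq:TW}. In particular $\mathbf{K}_{++}(0,0)=a(\sigma,w)$, and likewise $\mathbf{K}_{--}(0,0)=a(\sigma,-w)$.

A second expression for $a$ is needed. The polynomials $\pi_M=e^{tz}\widehat p_M$ are orthonormal on the circle for the weight $|e^{-tz}|^2$, and $\Phi^j_M(0)=j!\,t^{-j}[z^j]\pi_M$. Szeg\H{o}'s identity \cite[Ch.~XI]{Sz} states that
\[
\sum_{M<N}\pi_M(z)\pi_M(0)=\kappa_{N-1}z^{N-1}\pi_{N-1}(1/z).
\]
Since $\Psi^n_M(0)=\pi_M(0)$, it turns \eqref{eq:K++} into
\[
K_{++}(0,0)=\kappa_{N-1}\frac{n!\,t^{m-1-n}}{(m-1)!}\Phi^{m-1}_{N-1}(0).
\]
The fraction is the first term on the right of \eqref{eq:U} with $j=n$ and $a=N-1$. Passing to the limit gives $a(\sigma,w)=e^{w^3/3-w\sigma}\phi^{-w}_0(\sigma)$. Therefore
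\[
g(\sigma):=\mathbf{K}_{+-}(0,0)=\int_{-\infty}^\sigma a(\xi,w)a(\xi,-w)d\xi.
\]
As $\mathbf{K}_{-+}(0,0)=-F_0'/F_0$, the probability that $\mu_m=\nu_n=0$ tends to
\[
a(\sigma,w)a(\sigma,-w)+g\frac{F_0'}{F_0}=\frac{(F_0g)'}{F_0}=\frac{F_{\mathrm{BR}}}{F_0}.
\]
The limiting covariance is $gF_0'/F_0$. It is positive because $a(\cdot,\pm w)$ is non-negative, analytic and not identically zero.
\end{proof}

\section{Restriction of a Fixed Representation}
In this section, the duality is established and Theorem \ref{thm:fixed} is deduced from it. The dual pattern defined below is the interlacing array seen near a turning point of a lozenge tiling. Its connection with unitarily invariant random matrices goes back to Okounkov and Reshetikhin \cite{OR}; see also \cite{GP}.

The \emph{height function} of a Gelfand--Tsetlin pattern $\lambda^{(1)}\prec\dotsb\prec\lambda^{(N)}=\lambda$ is
\[
H(x,j)=\#\{i\leq j:\lambda^{(j)}_i+j-i<x\}.
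\]
Interlacing is equivalent to the inequalities
\[
H(x,j)\leq H(x+1,j),\,H(x,j+1)\leq H(x+1,j+1)\leq H(x,j)+1,
\]
which are symmetric in $x$ and $j$. If $\ell(\lambda)\leq N-L$, then $H(x,N)=x$ for $x\leq L$. So $H^*(j,x)=H(x,\min(j,N))$ is the height function of a pattern $\boldsymbol\alpha$ of depth $L$, the \emph{dual pattern}.

For any pattern $\boldsymbol\alpha$ of depth $L$ with height function $H^*$, let
\[
I_m(\boldsymbol\alpha)=\{0\leq x<L:H^*(m,x+1)>H^*(m,x)\}.
\]
For the dual pattern, this is the part of $\{\lambda^{(m)}_i+m-i\}$ lying in $[0,L)$.

For $\mathbf{y}=(y_1,\dotsc,y_L)$, let $s_\lambda(N;\mathbf{y})$ be the image of $s_\lambda$ under the specialization of the complete symmetric functions given by
\[
\sum_jh_jz^j=(1-z)^{-N}\prod_i(1-(1-y_i)z).
\]
It is the value of a supercharacter of $GL(N|L)$. Setting $y_L=1$ deletes that variable, and setting $y_L=0$ deletes it and decreases $N$ by one.

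\begin{lemma}\label{lem:dual}
Let $\ell(\lambda)\leq N'=N-L$. The number of patterns with top row $\lambda$ and a given dual pattern depends only on the top row $\alpha$ of the latter, and equals
\[
d(\alpha)=\det\left(\binom{\lambda_i+N'-i}{\alpha'_j+N'-j}\right)_{i,j\leq N'}.
\]
Moreover, $\sum_\alpha d(\alpha)s_\alpha(\mathbf{y})=s_\lambda(N;\mathbf{y})$, where $\alpha_1\leq N'$ in the sum.
\end{lemma}
\begin{proof}
The dual pattern fixes the points $\lambda^{(j)}_i+j-i$ lying in $[0,L)$. By \cite[I.(1.7)]{M}, for each $i\leq N'$ there are exactly $\alpha_i'+N'-i$ levels $j<N$ at which the $i$th point is at least $L$. Its positions at these levels form a subset of $[L,\lambda_i+N-i)$. Encode this subset as a lattice path. Interlacing says that the paths do not meet, and the Gessel--Viennot theorem \cite{GV} gives $d(\alpha)$.

Put $\zeta=z/(1-z)$, so that $\sum_jh_jz^j=(1-z)^{-N'}\prod_i(1+y_i\zeta)$. The $j$th column of the Jacobi--Trudi determinant consists of the coefficients of $z^{\lambda_i+N'-i}$ in $z^{N'-j}\sum_kh_kz^k$. Column operations replace $z^{N'-j}$ by $z^{N'-j}(1-z)^{j-1}$. Since $[z^k]\,\zeta^b/(1-z)=\binom kb$, the entries become $\sum_b\binom{\lambda_i+N'-i}{b}e_{b-N'+j}(\mathbf{y})$. The Cauchy--Binet formula and the dual Jacobi--Trudi identity finish the proof.
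\end{proof}

\begin{proposition}\label{prop:duality}
Let $\ell(\lambda)\leq N-2L$. Let $\gamma$ be the top row of the dual, of depth $2L$, of a uniform pattern with top row $\lambda$. Restrict $\gamma$ to $\U(L)\times\U(L)$, and choose patterns $\boldsymbol\alpha,\boldsymbol\beta$ with the two resulting top rows uniformly and independently. Then $(I_m(\boldsymbol\alpha),I_n(\boldsymbol\beta))$ has the same law as $(\mathbf{k}\cap[0,L),\mathbf{l}\cap[0,L))$.
\end{proposition}
\begin{proof}
For $I\subseteq[0,L)$, let $\Xi^m_I$ be the linear functional on symmetric polynomials in $\mathbf{y}$ which sends $s_\alpha$ to the number of patterns with top row $\alpha$ and $I_m(\boldsymbol\alpha)=I$. The claim is that for every partition $\mu$,
\begin{equation}\label{eq:Xi}
\Xi^m_I\,s_\mu(m;\mathbf{y})=s_\mu(1^m)\,\mathbf{1}\left[\{\mu_i+m-i\}_{i\leq m}\cap[0,L)=I\right].
\end{equation}
To see this, take $M\geq\max(m,\ell(\mu)+L)$ and apply $\Xi^m_I$ to
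\[
s_\mu(M;\mathbf{y})=\sum_{\eta\subseteq\mu}s_{\mu/\eta}(1^{M-m})s_\eta(m;\mathbf{y}).
\]
By Lemma \ref{lem:dual}, the left side becomes the number of patterns of depth $M$ with top row $\mu$ whose $m$th level meets $[0,L)$ in $I$. This number is the sum over $\eta$ of $s_{\mu/\eta}(1^{M-m})$ times the right side of \eqref{eq:Xi} for $\eta$. So \eqref{eq:Xi} follows by induction on $|\mu|$.

Now apply $\Xi^m_I\otimes\Xi^n_J$ to both sides of
\[
\sum_{\mu,\nu}c^\lambda_{\mu\nu}s_\mu(m;\mathbf{y})s_\nu(n;\mathbf{z})=\sum_{\gamma,\alpha,\beta}d(\gamma)c^\gamma_{\alpha\beta}s_\alpha(\mathbf{y})s_\beta(\mathbf{z}),
\]
each of which equals $s_\lambda(N;\mathbf{y},\mathbf{z})$, and divide by $s_\lambda(1^N)$.
\end{proof}

Write $\ell=\ell(\lambda)$. For the dual of depth $r=N-\ell$ of a uniform pattern, let $Y_j=|\alpha^{(j)}|-|\alpha^{(j-1)}|$. By Lemma \ref{lem:dual}, $\EE\prod_jy_j^{Y_j}=s_\lambda(N;\mathbf{y})/s_\lambda(1^N)$, so the $Y_j$ are exchangeable. Let $\omega_M$ be the law of $Y_1$ when $N$ is replaced by an integer $M>\ell$. Denote its mean by $\bar Y_M$ and its standard deviation by $\varsigma_M$, and let $Z_M=M-\bar Y_M$.

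\begin{lemma}\label{lem:Y}
The following hold.
\begin{enumerate}
\item $\omega_{M+1}(j)=(M-j)\omega_M(j)/Z_M$.
\item $\varsigma_M\leq Z_M/\sqrt{M-\ell}$.
\item Suppose that $r\to\infty$, $\varsigma_N\to\infty$ and $(Y_1-\bar Y_N)/\varsigma_N\to X$ in law. Then $X$ is not constant, and $\EE e^{-\theta X}<\infty$ for all $\theta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $L=1$ and $\alpha=(j)$, the lower indices in Lemma \ref{lem:dual} are $0,\dotsc,M-1$ with $M-1-j$ omitted. Passing to $M+1$ adds one to all indices and appends a zero to both lists. Since $\binom{k+1}{b+1}=\frac{k+1}{b+1}\binom kb$, the determinant is multiplied by a constant times $M-j$. This proves (1).

By the Pieri rule and the hook-content formula,
\[
\bar Y_M=\sum_\square\frac{s_{\lambda-\square}(1^M)}{s_\lambda(1^M)}=\sum_c\frac{a_c}{M+c},
\]
where $c\geq1-\ell$ runs over the contents of the removable boxes, and $a_c>0$ does not depend on $M$. The polynomial $s_\lambda(\ell;y)$ is a multiple of $y^\ell$. Indeed, it has degree at most $\ell$, and for general even variables the supercharacter vanishes whenever $1-y$ equals one of them. Differentiating at $y=1$ gives $\sum_ca_c/(\ell+c)=\ell$. Using also (1),
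\begin{gather*}
\frac{Z_M}{M-\ell}=1+\sum_c\frac{a_c}{(\ell+c)(M+c)},\\
\frac{\varsigma_M^2}{Z_M}=\bar Y_M-\bar Y_{M+1}=\sum_c\frac{a_c}{(M+c)(M+c+1)}.
\end{gather*}
The first expression is non-increasing in $M$, so $\bar Y_M-\bar Y_{M+1}\leq Z_{M+1}-Z_M\leq Z_M/(M-\ell)$. This proves (2).

Now drop the subscript $N$. Comparing the two sums gives $Z\leq r+r(r+2)\varsigma^2/Z$, so that $\sqrt r\leq Z/\varsigma\leq2r+1$ once $\varsigma\geq1$. Fix $\theta>0$, let $k=\lfloor\theta Z/\varsigma\rfloor$, and put $\Pi_k=\prod_{i<k}(N+i-Y_1)/(Z+i)$. Then $\Pi_k\to e^{-\theta X}$ in law, and by (1),
\[
\EE\Pi_k=\prod_{i=0}^{k-1}\left(1+\frac{\bar Y_N-\bar Y_{N+i}}{Z+i}\right).
\]
Since $N+c\geq r+1$, the difference $\bar Y_N-\bar Y_{N+i}$ lies between $(1+2\theta)^{-1}i\varsigma^2/Z$ and $i\varsigma^2/Z$. Hence
\[
\frac{\theta^2}{2(1+2\theta)}-o(1)\leq\log\EE\Pi_k\leq\frac{\theta^2}{2}.
\]
For fixed $b>0$, $\Pi_k\leq e^{b\theta}$ if $\bar Y-Y_1\leq b\varsigma$, and $\Pi_k\leq(e^{-b\theta}+o(1))\Pi_{2k}$ otherwise. As $\EE\Pi_{2k}$ is bounded, $\Pi_k$ is uniformly integrable. Thus $1<\EE e^{-\theta X}<\infty$, while $\EE X=0$.
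\end{proof}

Three known results are also needed. The first is Miwa's equation \cite{Miwa}, which holds for Schur functions because they are KP tau functions. In the present notation it reads
\begin{equation}\label{eq:miwa}
\begin{split}
(z-y)s_\lambda(N;y,z)s_\lambda(1^{N-1})={}&(1-y)z\,s_\lambda(N;y)s_\lambda(N-1;z)\\&-(1-z)y\,s_\lambda(N;z)s_\lambda(N-1;y).
\end{split}
\end{equation}

\begin{proposition}[\cite{Heckman,Bar}]\label{prop:heckman}
Fix $L$, let $\varsigma\to\infty$, and suppose that $(\alpha_i-b)/\varsigma\to a_i$ for $i\leq L$ and some shifts $b$. Then a uniform pattern with top row $\alpha$, rescaled in the same way, converges in law to the eigenvalues of the upper left corners of $U\operatorname{diag}(a)U^*$, where $U$ is Haar distributed in $\U(L)$.
\end{proposition}

\begin{proposition}[\cite{OV}]\label{prop:OV}
An infinite unitarily invariant random Hermitian matrix with independent diagonal entries has the law of
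\[
\gamma_1I+\gamma_2G+\sum_ix_i(\mathbf{g}_i\mathbf{g}_i^*-I).
\]
Here $G$ is a GUE matrix, the $\mathbf{g}_i$ are standard complex Gaussian vectors, all independent, and $\gamma_1,\gamma_2,x_i$ are real constants with $\sum_ix_i^2<\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $\Gamma_{ij}$ be the covariance of the events $Y_1\leq i$ and $Y_2\leq j$, and let $\varepsilon_j=\sum_{i\leq j}(\omega_{N-1}(i)-\omega_N(i))$. In terms of generating functions, $\omega_{N-1}(z)=\omega_N(z)+(1-z)\varepsilon(z)$, and \eqref{eq:miwa} becomes
\[
(z-y)\Gamma(y,z)=z\varepsilon(z)\omega_N(y)-y\varepsilon(y)\omega_N(z).
\]
Summing coefficients along an antidiagonal gives
\[
\Gamma_{ij}=\sum_{b=0}^i\left(\omega_N(b)\varepsilon_{i+j-b}-\varepsilon_{b-1}\omega_N(i+j+1-b)\right).
\]
By Lemma \ref{lem:Y}, $2|\varepsilon_j|\leq\varsigma_{N-1}/Z_{N-1}\leq(r-1)^{-1/2}$. Hence
\begin{equation}\label{eq:cov}
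|\Gamma_{ij}|\leq(r-1)^{-1/2}\quad\text{for all }i,j.
\end{equation}
By Proposition \ref{prop:duality} with $L=1$, the covariance in part (1) is $\Gamma_{m-1,n-1}$. This proves part (1).

For $k,l\geq1$, the events in part (2) are contained in $\{\mu_m=0\}$ and $\{\nu_n=0\}$. So part (2) follows from part (3) by passing to subsequences. For part (3), it is enough to show that every sequence has a subsequence along which $I_m(\boldsymbol\alpha)$ and $I_n(\boldsymbol\beta)$ become independent.

The weights of $\boldsymbol\alpha$ and $\boldsymbol\beta$, that is, the increments of their row sums, have the joint law of $Y_1,\dotsc,Y_{2L}$. The trace of the quadratic Casimir on the representation with highest weight $\alpha$ gives
\[
\sum_{i\leq L}(\alpha_i-\bar Y)^2\leq(L+1)\,\EE\Big[\sum_{i\leq L}(Y_i-\bar Y)^2\;\Big|\;\alpha\Big].
\]
Thus the dual patterns of any fixed depth and the pair $(\boldsymbol\alpha,\boldsymbol\beta)$ are tight after subtracting $\bar Y$ and dividing by $1+\varsigma$. Any subsequential limit of the rescaled $Y_j$ is an infinite exchangeable sequence. It is pairwise independent by \eqref{eq:cov}, and so it is i.i.d.\ by de Finetti's theorem.

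Suppose first that $\varsigma$ is bounded. The probability of the top rows $(\alpha,\beta)$ is $s_\alpha(1^L)s_\beta(1^L)$ times a coefficient of $\Delta(\mathbf{y})\Delta(\mathbf{z})\EE\prod_jy_j^{Y_j}z_j^{Y_{L+j}}$. After shifting by $\lfloor\bar Y\rfloor$, these probabilities converge along a subsequence to a product. By tightness they converge in total variation, and the claim follows.

Suppose next that $\varsigma\to\infty$. By Proposition \ref{prop:heckman}, along a subsequence the rescaled dual patterns converge to the corner eigenvalues of an infinite unitarily invariant matrix $X$ with i.i.d.\ diagonal. Likewise, $(\boldsymbol\alpha,\boldsymbol\beta)$ converges to the corner eigenvalues of a pair of matrices whose law is invariant under $\U(L)\times\U(L)$. The characteristic function of such a pair is determined by the law of its $2L$ diagonal entries. So the pair consists of independent copies of the $L\times L$ corner of $X$.

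It remains to check that $I_m$ and $I_n$ pass to the limit. Assume that $(m-\bar Y)/\varsigma\to b\in[-\infty,\infty]$. The case $b=\infty$ is trivial. Otherwise, $\PP(Y_1<m)=\PP(\mu_m=0)$ is bounded below, so $b$ is finite and $\PP(X_{11}\leq b)>0$. It suffices to show that almost surely $b$ is not an eigenvalue of any corner of $X$.

Apply Proposition \ref{prop:OV}. By Lemma \ref{lem:Y}(3), all $x_i$ are non-negative, and $\gamma_2$ or some $x_i$ is non-zero. If $\gamma_2\neq0$ or infinitely many $x_i$ are non-zero, then every corner has a density. Otherwise $X=cI+\sum_ix_i\mathbf{g}_i\mathbf{g}_i^*$ with a finite non-zero sum, and $\PP(X_{11}\leq b)>0$ forces $c<b$. Each corner determinant of $X-bI$ is then a polynomial in the Gaussian variables which is non-zero at the origin, and so it is almost surely non-zero. The same argument applies to $n$, and this gives the result.
\end{proof}

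\end{document}
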